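# The Optimal Order of Quasi-Newton Algorithms with Additional Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much function values can add to the order of convergence. We consider deterministic methods with exact evaluations, applied to strongly convex functions of $n$ variables with a bounded and Lipschitz continuous Hessian. Let $\tau_d>1$ solve $t^d(t-1)=1$, so that $\tau_n$ is the order of the secant method. For $n\ge5$, no line search method has worst-case order above $\tau_{n-4}$, even if it is given all values and gradients on its search lines. With one gradient and $m$ freely placed function values per iteration, $1\le m=O(n)$, the optimal worst-case order is $\tau_{n-s}$, where $s\sim\sqrt{m^2+2mn}-m$ as $n\to\infty$. If a gradient costs $c$ function values, $1\le c\le n$, the optimal worst-case cost of accuracy $\varepsilon$ is $(1+o(1))(cn-c^2/2)\ln\ln(1/\varepsilon)/\ln n$, where first $\varepsilon\to0$ and then $n\to\infty$. A globally convergent quasi-Newton algorithm attains both asymptotic bounds.

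**Keywords:** unconstrained optimization; generalized quasi-Newton equation; function values; order of convergence; lower bound

## 1 Introduction

Quasi-Newton methods are among the main tools for the problem

$$\min f(x),\quad x\in R^n. \tag{1.1}$$

Write $g=\nabla f$ and $G=\nabla^2f$. The classical methods approximate $G$ by matrices satisfying

$$B_{k+1}\delta_k=y_k, \tag{1.2}$$

where $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Function values do not enter (1.2). Yuan [3] and Zhang, Deng and Chen [2] used them to estimate the curvature along $\delta_k$, and Dennis and Wolkowicz [4] studied scalar versions of (1.2). Zhu and Wen [1] proposed the generalized quasi-Newton equation

$$\delta_k^TB_{k+1}\delta_k=\theta_1\delta_k^Ty_k+2\theta_2R_k+\theta_3\gamma_k, \tag{1.3}$$

where $R_k=f_{k+1}-f_k-g_k^T\delta_k$ and $\gamma_k=3\delta_k^Ty_k-6R_k$. They state global and superlinear convergence for the resulting line search algorithms, but BFGS performs best in their Table 3. This leads us to ask how much an equation like (1.3) can gain, and whether $\delta_k$ is the right direction in which to impose it.

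For real $d\ge0$, let $\tau_d>1$ be the root of $t^d(t-1)=1$. It decreases with $d$, and $\ln\tau_d\sim(\ln d)/d$. The secant method has R-order $\tau_n$ when its steps are in general position [5]. Polak [6] reached this order for minimization, and Griewank, Schlenkrich and Walther [7] reached it with an adjoint update. Ritter's estimate [8] for exact line searches gives $\tau_{n-1}$ under a condition on the iterates, and Xu and Hu [9] showed that the estimate can fail without it. Kumada, Marumo and Takeda [10] recently obtained $\tau_{n-1}$ using exact eigenpairs involving the Hessian.

Limits on the order are known for scalar equations [11], for certain kinds of information on operator equations [12], and for the Q-order of BFGS [13]. Brent [14] compared methods for systems by their order per unit of cost. We know of no earlier bound for arbitrary methods that mix gradients with separate function values.

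We work under the following assumption. Its constants are unknown to the method.

**Assumption H** The function $f$ is twice continuously differentiable on $R^n$, $\mu I\le G(x)\le LI$ for some $0<\mu\le L$, and $G$ is Lipschitz continuous.

A *value call* returns $f(x)$, and a *gradient call* returns $f(x)$ and $g(x)$. A *method* is any deterministic rule that selects each call from the starting point and the earlier answers. Put $\ell(e)=\max\{1,\ln(1/e)\}$.

Let $e_k$ be the distance from the minimizer to the nearest point used in the first $k$ iterations. The *order* of a method is the infimum of $\liminf_k\ell(e_k)^{1/k}$ over all starting points and all $f$ satisfying Assumption H. Let $T(n,m)$ be the supremum of the orders of methods whose iterations consist of at most $m$ value calls followed by one gradient call.

Alternatively, let a value call cost $1$ and a gradient call cost an integer $c$, and allow the calls in any sequence. Let $e(C)$ be the same distance after cost $C$. The *efficiency* of a method is the infimum of $\liminf_C C^{-1}\ln\ell(e(C))$ over the same problems, and $\mathrm{Eff}(n,c)$ is its supremum over all methods. Clearly

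$$\mathrm{Eff}(n,c)\ge\frac{\ln T(n,m)}{c+m}. \tag{1.4}$$

We prove three results under Assumption H.

1. For $n\ge5$, every line search method has order at most $\tau_{n-4}$ (Theorem 3.3). This covers the algorithms of [1] with all parameters and all steplength rules.
2. As $n\to\infty$, $\mathrm{Eff}(n,c)\sim\ln n/(cn-c^2/2)$, uniformly for $1\le c\le n$ (Theorem 3.7).
3. As $n\to\infty$ with $1\le m=O(n)$, $T(n,m)=\tau_{n-s}$ with $s\sim\sqrt{m^2+2mn}-m$ (Theorem 3.8).

Thus all the information on the search line is worth at most four variables, whereas a single value off that line is worth about $\sqrt{2n}$.

The lower bounds use a resisting oracle, in the manner of Nemirovski and Yudin [15]. Counting unknown Hessian entries is not enough. A step needs the Hessian in one direction only, and a method can aim its value calls at that direction. We must therefore keep moving the minimizer in directions in which the Hessian is still unknown, and do so indefinitely in a fixed dimension.

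Section 2 describes the algorithm. Section 3 proves its order and the lower bounds. Section 4 lists some numerical values.

Below, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices and tensors. The minimizer is $x_*$, and $G_*=G(x_*)$. For a subspace $U\subset R^n$, $\mathrm{Sym}(U)$ is the space of symmetric $n\times n$ matrices with range in $U$.

## 2 The Mixed Quasi-Newton Algorithm

We impose vector equations of type (1.2) in $d$ directions. They leave a symmetric block of order $n-d$ undetermined. We fill this block by scalar equations of type (1.3) with $\theta_2=1$ and $\theta_1=\theta_3=0$, which need no new gradient.

Fix integers $m\ge0$ and $1\le d\le n$ with

$$\tfrac12(n-d)(n-d+1)\le m(d+1). \tag{2.1}$$

Let $\xi_1,\dots,\xi_n$ be the coordinate vectors, and put $u_k=\xi_{1+(k\bmod d)}$. Choose unit vectors $p_{k,1},\dots,p_{k,m}$, periodic in $k$ with period $d+1$, such that one period contains all the normalized vectors $\xi_\alpha+\xi_\beta$ with $d<\alpha\le\beta\le n$. This is possible by (2.1). Then, for every $k$ and every nonzero symmetric $E$,

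$$\sum_{i=k-d}^{k-1}\|Eu_i\|^2+\sum_{i=k-d}^{k}\sum_{l=1}^m(p_{i,l}^TEp_{i,l})^2>0. \tag{2.2}$$

Indeed, if the first sum is zero, then $E$ vanishes outside its trailing block. If the second is also zero, the diagonal of that block vanishes, and then so do its other entries.

Given points $x_i$ and radii $r_i$, put

$$s_{ik}=\frac{x_i-x_k}{r_i},\qquad Q_{i,l}=\frac{2}{r_i^2}\left[f(x_i+r_ip_{i,l})-f(x_i)-r_ig_i^Tp_{i,l}\right].$$

Let $B_k$ be the symmetric matrix $B$ that minimizes

$$\sum_{i=k-d}^{k-1}\Big\|Bs_{ik}-\frac{g_i-g_k}{r_i}\Big\|^2+\sum_{i=k-d}^{k}\sum_{l=1}^m(p_{i,l}^TBp_{i,l}-Q_{i,l})^2. \tag{2.3}$$

We keep the steps in general position by offsets along the coordinate directions, a familiar device in secant methods [5, 6]. With $t=\tau_d$, the algorithm **(M)** is as follows.

**Step 0:** Choose $a_1\in R^n$ and let $N=1$.

**Step 1:** Evaluate $g(a_N)$, and stop if it is zero. Put $\kappa=\ln(1/\|g(a_N)\|)$. If $\kappa\le1$, go to Step 5. Otherwise put

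$$\zeta=\|g(a_N)\|^{1/(2t^d)},\qquad r_i=\kappa^{-1}\zeta^{\,t^i}\ \ (i\ge0),\qquad \bar x_0=\dots=\bar x_d=a_N,\qquad k=0.$$

**Step 2:** Put $x_k=\bar x_k+r_ku_k$. Make value calls at the $m$ points $x_k+r_kp_{k,l}$ and a gradient call at $x_k$. Unless $\kappa^{-1}r_k\le\|g_k\|\le\kappa r_k$, go to Step 5.

**Step 3:** If $k\ge d$, compute $B_k$. If it is singular or not unique, go to Step 5; otherwise put $\bar x_{k+1}=x_k-B_k^{-1}g_k$.

**Step 4:** Increase $k$ by one and return to Step 2.

**Step 5:** Put $a_{N+1}=a_N-g(a_N)/N$, increase $N$ by one and return to Step 1.

## 3 The Convergence Analysis

We begin with the order of the algorithm.

**Theorem 3.1** Let Assumption H and (2.1) hold. From any starting point, the algorithm (M) either stops at $x_*$ or converges to $x_*$ with Q-order $\tau_d$. In particular, $T(n,m)\ge\tau_d$.

**Proof:** We first show that Step 5 is not reached again once $a_N\ne x_*$ is close enough to $x_*$. As $a_N\to x_*$, we have $\kappa\to\infty$ and $\zeta\to0$. The constants $C_1,C_2$ below do not depend on $N$ or $k$.

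By (2.2) and periodicity, there is $\theta\in(0,1/2]$ such that the form (2.2) stays uniformly positive definite when each $u_i$ is moved by at most $2\theta$. We prove by induction that

$$\|\bar x_i-x_*\|\le\theta r_i. \tag{3.1}$$

For $i\le d$ this follows from $\|a_N-x_*\|\le\|g(a_N)\|/\mu$ and $r_i\ge r_d=\|g(a_N)\|^{1/2}/\kappa$.

Suppose that (3.1) holds for $i\le k$, where $k\ge d$. Then $r_i/2\le\|x_i-x_*\|\le2r_i$, so the tests in Step 2 are passed when $\kappa$ is large. For $i<k$,

$$\|s_{ik}-u_i\|\le\theta+2r_k/r_i\le\theta+2\zeta^{t-1}\le2\theta.$$

Since $G$ is Lipschitz continuous, every residual in (2.3) is $O(r_{k-d})$ at $B=G_*$. Hence $B_k$ is unique and $\|B_k-G_*\|\le C_1r_{k-d}$. In particular, $B_k^{-1}$ exists and is uniformly bounded. Now

$$\bar x_{k+1}-x_*=B_k^{-1}\left[(B_k-G_*)(x_k-x_*)+G_*(x_k-x_*)-g_k\right].$$

Since $t^{d+1}=t^d+1$, we obtain

$$\|\bar x_{k+1}-x_*\|\le C_2r_kr_{k-d}=C_2r_{k+1}/\kappa\le\theta r_{k+1}.$$

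This proves (3.1).

For $N\ge L$ we have $\|a_{N+1}-x_*\|\le(1-\mu/N)\|a_N-x_*\|$. If Step 5 were reached infinitely often, $a_N$ would tend to $x_*$, contrary to what we have just proved. So either the algorithm stops, or its last run passes all the tests. In that run $\|x_k-x_*\|$ lies between two positive multiples of $\zeta^{\,t^k}$. ∎

We turn to the lower bounds. It is convenient to let a method work in *rounds* $k=1,2,\dots$. In round $k$ it makes value calls, one after another, at the points of a finite set $P_k$. It then names a set $X_k$, which is empty, a point or a line, and receives $f$ and $g$ on $X_k$. Put $S_k=P_k\cup X_k$. All these sets are empty for $k\le0$.

We construct functions $F_0,F_1,\dots$ with minimizers $z_0,z_1,\dots$. Here $z_0$ is the starting point and $F_0(x)=\frac12\|x-z_0\|^2$. The construction uses decreasing radii $\rho_k$, a prescribed bounded sequence of integers $D_k\ge1$, and a unit vector $v_0$. Put

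$$z_{-1}=z_0-\rho_0v_0,\qquad w_k=(z_k-z_{k-1})/\rho_k.$$

For an integer $D\ge1$, define

$$U_k^D=\{x-z_{k-1}:\ x\in X_i,\ k-D<i\le k\}^\perp,$$

$$\mathcal E_k^D=\{E\in\mathrm{Sym}(U_k^D):\ (p-z_{k-1})^TE(p-z_{k-1})=0\ \text{ for }p\in P_i,\ k-D<i\le k\}.$$

The matrices in $\mathcal E_k^D$ are changes of the Hessian that the last $D$ rounds cannot detect. These spaces do not depend on $z_k$.

At stage $k\ge0$, we answer the value calls of round $k+1$ by $F_k$, and so learn $P_{k+1}$ and $X_{k+1}$. Call $E\in\mathcal E_k^{D_k}$ *admissible* if

$$(p-z_{k-1})^TE(p-z_{k-1})=0\ \ (p\in P_{k+1}),\qquad Ew_k\perp w_k,\qquad Ew_k\perp x-z_k\ \ (x\in S_{k+1}). \tag{3.2}$$

An admissible $E$ satisfies

$$Ew_k\in U_{k+1}^{D_k+1}. \tag{3.3}$$

Indeed, $Ew_k$ lies in $U_k^{D_k}$ and is orthogonal to $z_k-z_{k-1}$, so the base point can be changed from $z_{k-1}$ to $z_k$. The last condition in (3.2) covers $X_{k+1}$.

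We choose an admissible $E_k$ for which $v_{k+1}=E_kw_k$ is a unit vector, and put $F_{k+1}=F_k+h_k$, where

$$h_k(x)=-\frac{\rho_{k+1}}{2\rho_k}\,(x-z_{k-1})^TE_k(x-z_{k-1})\;\chi\Big(\frac{x-z_{k-1}}{\rho_{k-D_k}}\Big). \tag{3.4}$$

Here $\chi$ is a fixed smooth function, equal to $1$ for $\|x\|\le1/8$ and to $0$ for $\|x\|\ge1/4$. We answer the call on $X_{k+1}$ by $F_{k+1}$.

**Lemma 3.2** Let $\nu\ge3$ be an integer, and suppose the following.

1) There are constants $K$ and $0<\eta\le1/10$, independent of the radii, and a rule for choosing $v_0$ and the $E_k$, which yields $\|E_k\|\le K$ as long as $\|w_i-v_i\|\le\eta$ for all $i\le k$.

2) There are a positive, strictly increasing sequence $(\lambda_k)_{k\in Z}$ and a constant $\theta>0$ with

$$\lambda_{k+1}-\lambda_k-(\nu-2)\lambda_{k-D_k}\ge\theta(k+1)\qquad(k\ge0).$$

Put $\rho_k=e^{-\Lambda\lambda_k}$. For every large $\Lambda$, the $F_k$ converge to a function $f\in C^\nu$ with $\|G-I\|\le1/2$, whose derivatives of orders $3,\dots,\nu$ are bounded by $1$. When the method is applied to $f$,

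$$\mathrm{dist}(x_*,S_k)\ge\rho_k/2\qquad(k\ge1).$$

**Proof:** If $\|E_k\|\le K$, then for $0\le i\le\nu$,

$$\sup_x\|\nabla^ih_k(x)\|\le C_3K\frac{\rho_{k+1}}{\rho_k}\rho_{k-D_k}^{\,2-\nu}\le C_3Ke^{-\Lambda\theta(k+1)},$$

where $C_3$ depends only on $n$, $\nu$ and $\chi$. Take $\Lambda$ so large that the sum of these bounds is at most $\eta/2$, and that $\rho_{k+1}\le\rho_k/20$ for $k\ge-1$.

We have $w_0=v_0$. Suppose that $\|w_i-v_i\|\le\eta$ for $i\le k$. Then $\|z_k-z_{k-1}\|<\rho_{k-D_k}/8$, so the cutoff in (3.4) equals $1$ near $z_k$. Hence $\nabla F_{k+1}(z_k)=-\rho_{k+1}v_{k+1}$. It follows that $w_{k+1}=\bar G^{-1}v_{k+1}$, where $\bar G$ is the mean of $\nabla^2F_{k+1}$ on the segment from $z_k$ to $z_{k+1}$. Since $\|\bar G-I\|\le\eta/2$, we get $\|w_{k+1}-v_{k+1}\|\le\eta$.

Thus the construction continues for all $k$, the limit $f$ has the stated bounds, and $z_k\to x_*$.

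Let $x\in S_i$ and $l\ge i$. By (3.2), $v_i\perp x-z_{i-1}$. Therefore

$$\|z_l-x\|\ge v_i^T(z_l-z_{i-1})\ge0.9\rho_i-1.1\sum_{q>i}\rho_q\ge\rho_i/2. \tag{3.5}$$

It remains to check that $f$ gives the answers that we have recorded. For $i\le k-D_k$, (3.5) with $l=k-1$ shows that $h_k$ vanishes near $S_i$. For $k-D_k<i\le k$, the definition of $\mathcal E_k^{D_k}$ shows that $h_k$ vanishes on $S_i$ and that $\nabla h_k$ vanishes on $X_i$. Finally, $h_k$ vanishes on $P_{k+1}$ by (3.2).

So no $h_k$ changes an earlier answer, and the constructed run is the run of the method on $f$. Letting $l\to\infty$ in (3.5) completes the proof. ∎

The minimizer of $f$ tends to the starting point as $\Lambda\to\infty$. Our lower bounds therefore apply to local convergence as well.

By a *line search method* we mean a method that chooses in iteration $k$ a line $X_k$, meeting $X_{k-1}$ if $k\ge2$, and receives $f$ and $g$ on the whole of $X_k$. Every point of $X_k$ counts as used.

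**Theorem 3.3** For $n\ge5$, every line search method has order at most $\tau_{n-4}$ on the functions satisfying Assumption H.

**Proof:** Take $P_k=\emptyset$, $D_k=D=n-4$, $\eta=1/10$ and any unit $v_0$. The affine hull of $D$ consecutive lines has dimension at most $D$, so $\dim U_k^D\ge3$. By (3.3), $v_k\in U_k^D$.

For $k\ge1$, choose a unit vector $v\in U_k^D$ orthogonal to $w_k$ and to the direction of $X_{k+1}$. Since $X_{k+1}$ meets $X_k$, we have $v\perp x-z_k$ for all $x\in X_{k+1}$. For $k=0$, impose this condition and $v\perp w_0$ directly in $U_0^D=R^n$. The matrix

$$E_k=\frac{vv_k^T+v_kv^T}{v_k^Tw_k}$$

is admissible, $E_kw_k=v$, and $\|E_k\|\le3$. For any $t>\tau_D$, Lemma 3.2 now applies with $\nu=3$ and $\lambda_k=t^k$. So the order is at most $t$. ∎

The algorithm (M) with $m=0$ and $d=n$ becomes a line search method if consecutive points are joined by lines. Hence the optimal order of line search methods lies between $\tau_n$ and $\tau_{n-4}$.

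Freely placed value calls make the choice of $E_k$ harder, and we need two lemmas on spaces of symmetric matrices. For $\omega>0$, we say that a unit vector $v$ and a space $\mathcal R$ of matrices form an *$\omega$-pair* if

$$\|Ew\|\ge\omega\|E\|\qquad\text{whenever }E\in\mathcal R\text{ and }\|w-v\|\le\omega. \tag{3.6}$$

**Lemma 3.4** There is $\omega>0$, depending only on $n$, with the following property. Let $\{0\}\ne V\subset U$ be subspaces of $R^n$, and let $\mathcal E\subset\mathrm{Sym}(U)$ have codimension at most $M$. Then there is an $\omega$-pair with $v\in V$, $\mathcal R\subset\mathcal E$ and

$$\dim\mathcal R\ge\dim U-2M/\dim V.$$

**Proof:** We may assume that $M$ is the exact codimension and that $r=\lceil\dim U-2M/\dim V\rceil$ is positive.

Extend an orthonormal basis of $V$ to one of $U$. The entries on and above the diagonal are coordinates on $\mathrm{Sym}(U)$. On $\mathcal E$, some $M$ of them are linear functions of the others, and the others are free. Each dependent entry appears in at most two columns. So one of the first $\dim V$ columns contains at most $2M/\dim V$ dependent entries. For the corresponding basis vector $v$, the map $E\mapsto Ev$ on $\mathcal E$ has rank at least $r$.

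Consider the maximum, over unit $v\in V$, of the $r$th singular value of this map. For fixed dimensions, it is a positive continuous function on the compact set of triples $(U,V,\mathcal E)$. There are finitely many choices of dimensions, so it is at least $2\omega$ for some $\omega>0$ depending only on $n$. Take a maximizing $v$, and let $\mathcal R$ be spanned by the first $r$ right singular vectors. Then (3.6) holds. ∎

The next lemma is a linear analogue of the standard fact that a graph with many edges has a subgraph of large minimum degree.

**Lemma 3.5** There is $\omega>0$, depending only on $n$, with the following property. Let $b\ge1$ be an integer, and let $\mathcal E\subset\mathrm{Sym}(U)$ satisfy $\dim\mathcal E>3b\dim U$. Then there are a subspace $Z\subset U$ with $\dim Z\ge6b$ and a set $\mathcal K$ with $Z\subset\mathcal K\subset R^n$ such that the following holds.

For every $b$-dimensional subspace $V\subset\mathcal K$ and every subspace $\mathcal F\subset\mathcal E$ of codimension at most $b^2$, there is an $\omega$-pair with $v\in V$, $\mathcal R\subset\mathcal F$ and $\dim\mathcal R=2b$, for which

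$$Ew\in\mathcal K\qquad\text{whenever }E\in\mathcal R\text{ and }\|w-v\|\le\omega. \tag{3.7}$$

**Proof:** By orthogonal invariance we may fix $b$ and $U$. The spaces $\mathcal E$ then form a compact set. So it suffices to find a common $\omega$ for all $\mathcal E$ near a given $\mathcal E^0$.

Choose a subspace $Z\subset U$ that maximizes

$$\dim(\mathcal E^0\cap\mathrm{Sym}(Z))-3b\dim Z,$$

and put $\mathcal C=\mathcal E^0\cap\mathrm{Sym}(Z)$. The maximum is positive, so $\dim Z+1>6b$.

Let $V^0\subset Z$ have dimension $b$. The kernel of the restriction map $E\mapsto E|_{V^0}$ on $\mathcal C$ is $\mathcal E^0\cap\mathrm{Sym}(Z\cap(V^0)^\perp)$. By maximality, this map has rank at least $3b^2$. On a subspace $\mathcal F^0\subset\mathcal C$ of codimension at most $b^2$, it has rank at least $2b^2$. Hence $E\mapsto Ev^0$ has rank at least $2b$ on $\mathcal F^0$ for some vector $v^0$ of an orthonormal basis of $V^0$.

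Compactness, as in Lemma 3.4, now gives $\sigma\in(0,1]$ such that for all such $V^0$ and $\mathcal F^0$ there are a unit $v^0\in V^0$ and a $2b$-dimensional $\mathcal R^0\subset\mathcal F^0$ with

$$\|Ev^0\|\ge\sigma\|E\|\qquad(E\in\mathcal R^0).$$

Put $\mathcal K=\{x:\mathrm{dist}(x,Z)\le\sigma\|x\|/8\}$. If $\mathcal E$ is near enough to $\mathcal E^0$, the orthogonal projection $\Pi:\mathcal C\to\mathcal E$ satisfies $\|\Pi E-E\|\le\sigma^2\|E\|/100$.

Given $V$ and $\mathcal F$, let $V^0$ be the orthogonal projection of $V$ on $Z$, which has dimension $b$, and let $\mathcal F^0=\Pi^{-1}\mathcal F$. Take $v^0$ and $\mathcal R^0$ as above. Let $v\in V$ be the unit vector whose projection is a positive multiple of $v^0$. Then $\|v-v^0\|\le\sigma/4$. For $E\in\mathcal R^0$ and $\|w-v\|\le\sigma/4$, we have

$$Ew\in Z,\qquad\|Ew\|\ge\frac\sigma2\|E\|,\qquad\|(\Pi E)w-Ew\|\le\frac{\sigma^2}{50}\|E\|.$$

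Therefore $\|(\Pi E)w\|\ge\sigma\|E\|/3\ge\sigma\|\Pi E\|/3$ and $(\Pi E)w\in\mathcal K$. Take $\mathcal R=\Pi\mathcal R^0$ and $\omega=\sigma/4$. ∎

We now combine the two lemmas. Most stages use a long lag $D$ and stay in a set $\mathcal K$. The calls gradually use up the corresponding space of matrices, so from time to time two stages with a shorter lag $D'$ steer the minimizer into a new set $\mathcal K$.

**Lemma 3.6** Let $m,b,J,\Delta,D,D'$ be positive integers with $b\ge2m+2$, $J\ge4b$ and $D'<D$. Suppose that each round of a method has at most $m$ value calls and at most one gradient call, and that the following hold whatever the answers.

1) If at most $D$ consecutive rounds contain $\Gamma$ gradient calls and $M$ value calls, there is a positive integer $u\le n-\Gamma$ with

$$\tfrac12u(u+1)-M>3bu,\qquad\Delta(u+m)\le b^2.$$

2) At most $D'$ consecutive rounds contain at most $n-J$ gradient calls and at most $bJ/8$ value calls.

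Let $\nu\ge3$ be an integer, and let $t>1$ satisfy

$$t^D(t-1)>(\nu-2)\beta,\qquad\beta=1+2(t^{D-D'}-1)(t-1+1/\Delta). \tag{3.8}$$

Then there are a function $f$ as in Lemma 3.2 and a constant $C_4$ such that $\mathrm{dist}(x_*,S_k)\ge\frac12\exp(-C_4t^k)$ for all $k\ge1$.

**Proof:** All congruences are modulo $\Delta+2$. Put $D_k=D'$ if $k\equiv0$ or $1$, and $D_k=D$ otherwise. Let $\omega\le1/10$ serve in both Lemmas 3.4 and 3.5. We verify the hypotheses of Lemma 3.2 with $\eta=\omega$ and $K=1/\omega$.

Along with each $v_k$, we choose $\mathcal R_k\subset\mathcal E_k^{D_k}$ so that they form an $\omega$-pair. Put $V_0=R^n$ and

$$V_{k+1}=\{Ew_k:\ E\in\mathcal R_k\text{ is admissible}\}.$$

Admissibility amounts to at most $2m+2\le b$ linear conditions. So (3.6) and (3.3) give

$$\dim V_{k+1}\ge\dim\mathcal R_k-b,\qquad V_{k+1}\subset U_{k+1}^{D'}.$$

Every unit vector of $V_{k+1}$ comes from an admissible matrix of norm at most $K$. It remains to choose $v_k\in V_k$ and $\mathcal R_k$. The space $\mathcal E_k^{D_k}$ is already known when this choice is made.

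*Case $k\equiv0$.* Here $\dim V_k\ge b$, either because $k=0$ or by the last case below. By 2), $\dim U_k^{D'}\ge J$, and $\mathcal E_k^{D'}$ has codimension at most $bJ/8$ in $\mathrm{Sym}(U_k^{D'})$. Lemma 3.4 gives a pair with $\dim\mathcal R_k\ge3J/4$. Hence $\dim V_{k+1}\ge J/2$.

*Case $k\equiv1$.* Lemma 3.4 now gives a pair with $\dim\mathcal R_k\ge\dim U_k^{D'}-b/2$. Hence $V_{k+1}$ is a subspace of $U_k^{D'}$ of codimension at most $2b$.

*Case $k_0\le k<k_0+\Delta$, where $k_0\equiv2$.* Apply 1) to the rounds $k_0-D<i\le k_0$. Choose a $u$-dimensional subspace $U\subset U_{k_0}^D$, and put $\mathcal E=\mathcal E_{k_0}^D\cap\mathrm{Sym}(U)$. Then $\dim\mathcal E>3bu$, so Lemma 3.5 provides $Z$ and $\mathcal K$.

Since $D'<D$, changing the base point shows that

$$Z\cap w_{k_0-1}^\perp\subset U_{k_0-1}^{D'}.$$

By the preceding case, $\dim(V_{k_0}\cap Z)\ge6b-1-2b\ge b$. Thus $V_{k_0}$ contains a $b$-dimensional subspace lying in $\mathcal K$.

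Suppose that $V_k$ contains such a subspace, and put $\mathcal F=\mathcal E\cap\mathcal E_k^D$. A matrix $E\in\mathcal E$ belongs to $\mathcal E_k^D$ as soon as $E(z_{k-1}-z_{k_0-1})=0$ and the conditions of the rounds $k_0<i\le k$ hold. These are at most

$$u+(k-k_0)(u+m)\le\Delta(u+m)\le b^2$$

linear conditions. So Lemma 3.5 gives a pair with $\mathcal R_k\subset\mathcal F$ and $\dim\mathcal R_k=2b$. Then $\dim V_{k+1}\ge b$, and $V_{k+1}\subset\mathcal K$ by (3.7). This completes the rule.

To choose the radii, put

$$\lambda_k=t^k+(t^{D-D'}-1)(t-1)\sum_{i<k,\ i\equiv0,1}t^i\qquad(k\in Z).$$

Then $\lambda_{k+1}-\lambda_k=(t-1)t^{k+D-D_k}$. The sum is at most

$$\frac{2t^k}{1-t^{-\Delta}}\le2t^k\Big(1+\frac1{\Delta(t-1)}\Big),$$

so $\lambda_k\le\beta t^k$. Therefore

$$\lambda_{k+1}-\lambda_k-(\nu-2)\lambda_{k-D_k}\ge t^{k-D_k}\left[t^D(t-1)-(\nu-2)\beta\right].$$

By (3.8), the right side is at least a positive multiple of $k+1$ for $k\ge0$. Lemma 3.2 applies, with $C_4=\Lambda\beta$. ∎

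We can now prove the two main theorems.

**Theorem 3.7** As $n\to\infty$, uniformly for integers $1\le c\le n$,

$$\mathrm{Eff}(n,c)=(1+o(1))\frac{\ln n}{cn-c^2/2}.$$

For any fixed $\nu\ge3$, the same formula holds if Assumption H is supplemented by the requirement that $f\in C^\nu$ with bounded derivatives of orders $3,\dots,\nu$.

**Proof:** Put $W=cn-c^2/2$, so that $cn/2\le W\le cn$.

We first show that the stated efficiency is attained. If $c\le\sqrt n$, use Theorem 3.1 and (1.4) with $d=n$ and $m=0$. Otherwise take

$$d=\max\{n-c,\lceil n/\ln n\rceil\},\qquad j=n-d,\qquad m=\Big\lceil\frac{j(j+1)}{2(d+1)}\Big\rceil.$$

Then (2.1) holds, and

$$d(c+m)\le cd+\tfrac12j^2+n=W+\tfrac12(c-j)^2+n=(1+o(1))W.$$

The last step uses $0\le c-j\le\lceil n/\ln n\rceil$, and the fact that $c=j$ for $c\le n/2$ and large $n$. Since $\ln\tau_d\sim(\ln n)/d$, (1.4) gives $\mathrm{Eff}(n,c)\ge(1-o(1))(\ln n)/W$.

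For the converse, fix $0<\epsilon\le1/10$, let $n$ be large, and put

$$b=\lfloor\epsilon^2n/30\rfloor,\qquad m=\min\{c,\lfloor b/3\rfloor\},\qquad J=\lceil n/2\rceil,$$

$$D=\lfloor(1-\epsilon)W/m\rfloor,\qquad D'=\lfloor b/8\rfloor,\qquad\Delta=\lfloor b^2/(2n)\rfloor.$$

Then $b\ge2m+2$, $J\ge4b$ and $D'<D$. Each of $D,D',\Delta$ lies between two positive multiples of $n$ that depend only on $\epsilon$.

Given any method, let round $k$ consist of the calls that begin when the cost already spent lies in $[(k-1)m,km)$. A round has at most $m$ value calls. Since $c\ge m$, a gradient call is the last call of its round.

In at most $D$ consecutive rounds we have $M+c\Gamma\le(1-\epsilon)W+c$. So $u=n-\Gamma$ satisfies $u\ge\epsilon n-1$ and

$$\tfrac12u^2-M\ge\tfrac12(u-c)^2+(\epsilon W-c)\ge\tfrac12(u-c)^2+\tfrac13\epsilon cn.$$

If $c\ge\epsilon n/2$, the last term exceeds $\epsilon^2n^2/10$. Otherwise the term before it does. Since $\epsilon^2n^2/10\ge3bu$ and $\Delta(u+m)\le2n\Delta\le b^2$, condition 1) of Lemma 3.6 holds. Condition 2) holds because $D'\le n-J$ and $mD'\le bJ/8$.

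Take $t=D^{1/D}$. Then $t^D(t-1)\ge\ln D\to\infty$, whereas

$$\beta-1=O\big(D^{1-D'/D}\,n^{-1}\ln n\big)\to0.$$

So (3.8) holds for any fixed $\nu$ and large $n$. The calls made within cost $C$ belong to the first $\lceil C/m\rceil$ rounds. By Lemma 3.6, the efficiency is at most

$$\frac{\ln t}{m}=\frac{\ln D}{mD}=(1+o(1))\frac{\ln n}{(1-\epsilon)W}.$$

Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Theorem 3.8** Let $n\to\infty$ and $1\le m=O(n)$. Then $T(n,m)=\tau_{n-s}$, where

$$s=(1+o(1))\big(\sqrt{m^2+2mn}-m\big).$$

In particular, $s\sim\sqrt{2mn}$ when $m=o(n)$.

**Proof:** Put $s_0=\sqrt{m^2+2mn}-m$, so that $s_0^2=2m(n-s_0)$. The integer $d=n-\lfloor s_0\rfloor+1$ satisfies (2.1). Hence $T(n,m)\ge\tau_{n-s_0+2}$ by Theorem 3.1.

For the converse we may pass to a subsequence on which $m/n$ converges.

Suppose first that the limit is positive. Then $s_0$ and $n-s_0$ are both of order $n$. By (1.4) and Theorem 3.7 with $c=\lceil s_0\rceil$,

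$$\ln T(n,m)\le(1+o(1))\frac{(s_0+m)\ln n}{s_0n-s_0^2/2}=(1+o(1))\frac{\ln n}{n-s_0}.$$

Since $\ln\tau_d\sim(\ln d)/d$, it follows that $s\le s_0+o(n)$, as required.

Now suppose that $m=o(n)$, and put $j=\sqrt{2mn}$. Then $j\sim s_0$, $m=o(j)$, $j=o(n)$ and $j\ge\sqrt n$. Let each iteration be one round. Fix $0<\epsilon\le1/10$, and put

$$b=\lceil\epsilon j\rceil,\qquad u=\lceil j\rceil+6b,\qquad J=\lceil4j/\epsilon\rceil,$$

$$D=n-u,\qquad D'=n-J,\qquad\Delta=\lfloor b^2/(u+m)\rfloor.$$

For large $n$ we have $b\ge2m+2$, $J\ge4b$ and $1\le D'<D$. Moreover, $\Delta$ is at least a positive multiple of $\sqrt n$.

Any $n$ rounds contain at most $mn=j^2/2$ value calls, and

$$\tfrac12u(u+1)-3bu>\tfrac12j^2,\qquad bJ/8\ge\tfrac12j^2.$$

So conditions 1) and 2) of Lemma 3.6 hold.

Take $\nu=3$ and $t=\tau_{D-b}$. Then $t^D(t-1)=t^b\ge1+b\ln t$. On the other hand,

$$\beta-1\le2Jt^J(\ln t)(t-1+1/\Delta)=o(b\ln t),$$

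because $J=O(b)$, $t^J=n^{o(1)}$ and $t-1+1/\Delta=O(n^{-1/2})$. Thus (3.8) holds for large $n$, and Lemma 3.6 gives $T(n,m)\le\tau_{n-u-b}$. Hence

$$s\le u+b\le(1+7\epsilon)j+8.$$

Since $\epsilon$ is arbitrary, the proof is complete. ∎

## 4 Numerical Illustration

Table 1 evaluates the formulas above; it does not report runs of the algorithm. In each row, $d$ is the least integer allowed by (2.1).

**Table 1:** The order of the algorithm (M) and the bound for line search methods

| $n$ | $m$ | $n-d$ | $\sqrt{m^2+2mn}-m$ | Order $\tau_d$ of (M) | Bound $\tau_{n-4}$ |
|---|---|---|---|---|---|
| 19 | 1 | 5 | 5.2 | 1.1469 | 1.1400 |
| 100 | 1 | 12 | 13.2 | 1.0379 | 1.0354 |
| 100 | 10 | 35 | 35.8 | 1.0479 | 1.0354 |
| 100 | 100 | 73 | 73.2 | 1.0923 | 1.0354 |

For every $n\ge19$, condition (2.1) holds with $m=1$ and $d=n-5$. From this dimension on, one additional function value per iteration gives a higher worst-case order than any line search method can have under Assumption H, whatever version of (1.3) it uses.

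Theorem 3.7 shows when additional values repay their cost. If a gradient costs $c=o(n)$ values, they do not change the leading term of the optimal cost. If $c$ is a fixed fraction of $n$, they reduce it from $cn$ to $cn-c^2/2$, in units of $\ln\ln(1/\varepsilon)/\ln n$. For $c/n$ bounded away from $1$, an asymptotically optimal method learns $n-c$ columns of the Hessian from gradients and the remaining block of order $c$ from function values.

All these statements concern deterministic methods in exact arithmetic. The algorithm (M) is designed to attain the bounds, and we make no claim about its behavior under rounding errors. The extension to smoother functions is proved only for Theorem 3.7.

## References

[1] Honglan Zhu, Shu Wen: A class of generalized quasi-Newton algorithms with superlinear convergence. *International Journal of Nonlinear Science*. 2(3), 140-146 (2006)

[2] Zhang J Z, Deng N Y, Chen L H: New quasi-Newton equation and related methods for unconstrained optimization. *Journal of Optimization Theory and Applications*. 102(1), 147-167 (1999)

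[3] Yuan Y X: A modified BFGS algorithm for unconstrained optimization. *IMA Journal of Numerical Analysis*. 11, 325-332 (1991)

[4] Dennis J E, Wolkowicz H: Sizing and least-change secant methods. *SIAM Journal on Numerical Analysis*. 30, 1291-1314 (1993)

[5] Ortega J M, Rheinboldt W C: Iterative solution of nonlinear equations in several variables. *New York: Academic Press* (1970)

[6] Polak E: A modified secant method for unconstrained minimization. *Mathematical Programming*. 6, 264-280 (1974)

[7] Griewank A, Schlenkrich S, Walther A: Optimal r-order of an adjoint Broyden method without the assumption of linearly independent steps. *Optimization Methods and Software*. 23, 215-225 (2008)

[8] Ritter K: On the rate of superlinear convergence of a class of variable metric methods. *Numerische Mathematik*. 35, 293-313 (1980)

[9] Xu J, Hu J: A counterexample to a three-step convergence bound for BFGS with exact line search. *arXiv:2611.02719* (2026)

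[10] Kumada J, Marumo N, Takeda A: Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence. *arXiv:2612.45875*

[11] Brent R, Winograd S, Wolfe P: Optimal iterative processes for root-finding. *Numerische Mathematik*. 20, 327-341 (1973)

[12] Woźniakowski H: Generalized information and maximal order of iteration for operator equations. *SIAM Journal on Numerical Analysis*. 12, 121-135 (1975)

[13] Liu B, Li C, Wen Z: The minimum Q-order of BFGS with exact line search is one. *arXiv:2609.00596* (2026)

[14] Brent R P: Some efficient algorithms for solving systems of nonlinear equations. *SIAM Journal on Numerical Analysis*. 10, 327-344 (1973)

[15] Nemirovski A S, Yudin D B: Problem complexity and method efficiency in optimization. *New York: Wiley* (1983)
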